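# A Tight Worst-Case Size Bound for Polymatroid Formulations of Probabilistic Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed and Papageorgiou model a covering constraint on $n$ correlated columns through $n$ mixed-binary sets, and describe the convex hull of each by exponentially many polymatroid inequalities. We determine how far auxiliary variables can shorten this description: in the worst case, one hull requires $\Theta(n^2)$ inequalities. The hard instances have doubly exponentially small probabilities. With probabilities of $O(n\log n)$ bits, we obtain a lower bound of $\Omega(n^2/\log n)$. In contrast, a conservative approximation with relative error $\epsilon$ needs only $O(n\log n\,\log^2(n/\epsilon))$ inequalities. The lower bound extends to other convex functions of a weighted sum. In particular, the single-machine completion time polytope has extension complexity $\Theta(n^2)$ for suitable, widely spread processing times. Thus Goemans's $O(n\log n)$ formulation of the permutahedron has no analogue for arbitrary weights.

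**Keywords:** extended formulation, nonnegative rank, polymatroid, probabilistic set covering, scheduling.

## 1 Introduction

We study linear descriptions of the mixed-binary set

$$
Y_j=\Big\{(w,x)\in\mathbb R\times\{0,1\}^n:\ 0\le w\le x_j\,\Phi_j\Big(\sum_{i\in N^j}p_{ij}x_i\Big)\Big\},\tag{1}
$$

where $N=\{1,\dots,n\}$, $N^j=N\setminus\{j\}$, and

$$
\Phi_j(t)=\max_{\ell=1,\dots,n-1}\Big\{\frac{2p_j}{\ell+1}-\frac{t}{\ell(\ell+1)}\Big\}.
$$

Here $x_i$ indicates that column $i$ is selected, $p_i$ is the probability that it covers a given item, and $p_{ij}$ is the probability that columns $i$ and $j$ both do.

For instance, the columns may be sensors whose failures have common causes. By an inequality of Kuai et al. [11], the upper bounds on $w$ in (1), summed over $j$, give a lower bound on the probability that some selected sensor works. The *correlation-certain* model of Ahmed and Papageorgiou [1] requires this sum to reach a prescribed level. The inequality is not always tight [17], so the model is conservative.

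Two linearizations are given in [1]. The first is a mixed-integer program with $O(n^3)$ variables and constraints, a size that the authors regard as a major drawback. The second describes each $\operatorname{conv}(Y_j)$ by exponentially many *lifted extended polymatroid* (LEP) inequalities, building on Atamtürk and Narayanan [3]. We ask how small a formulation of $\operatorname{conv}(Y_j)$ can be when arbitrary auxiliary variables are allowed.

There is a reason to hope for nearly linear size. When the weights $p_{ij}$ are equal, the full-support polymatroid coefficient vectors are the permutations of a single vector. The sorting-network construction of Goemans [8] describes their convex hull with $O(n\log n)$ inequalities; see also Kaibel and Pashkovich [10]. For unequal weights, the standard constructions have quadratic size. Examples are the formulations for weighted ordered averages [13], for second-order stochastic dominance [5, 12], and for the completion time polytope of Queyranne [14], for which Wolsey gave a formulation with $n(n-1)$ inequalities (see [10]).

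As far as we know, none of these constructions has been shown to be optimal. The completion time polytope illustrates the difficulty. Counting faces gives a lower bound of $\Omega(n\log n)$ [8]. No argument based on the face lattice alone can do better, because the polytope is combinatorially equivalent to the permutahedron. This excludes the rectangle covering and fooling set bounds [6]. Brugger [4] showed that the hyperplane separation bound is also trivial for its canonical slack matrix.

Our argument uses the orders of magnitude of the nonzero slacks, an idea that underlies Shitov's tropical lower bounds [16]. We exhibit an exponentially large family of slacks and use a binary tree to count how many of them one rank-one matrix can account for.

We obtain three results.

1. The polytope $\operatorname{conv}(Y_j)$ always has a formulation with at most $2n^2$ inequalities. On one instance with nested events and doubly exponentially small probabilities, it needs at least $(j-1)(n-j)/4$ inequalities for every $j$. Hence formulating the $n$ hulls separately costs $\Theta(n^3)$ in the worst case. With data of $O(n\log n)$ bits, a single hull can need $\Omega(n^2/\log n)$ inequalities.

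2. For all data, $\operatorname{conv}(Y_j)$ has a conservative approximation with relative error $\epsilon$ and size $O(n\log n\,\log^2(n/\epsilon))$. For $\epsilon\le n^{-20}$, some instances require size $\Omega(\min\{n^2/\log n,\ n\log(1/\epsilon)/\log^2 n\})$.

3. Wolsey's formulation is optimal up to a constant factor for worst-case processing times, whereas $B$-bit integer times admit size $O(B^2n\log n)$. The standard formulations of a stochastic dominance constraint are likewise optimal for worst-case scenario probabilities, if the benchmark has at most half as many outcomes as there are scenarios.

Section 2 gives the exact formulation and Section 3 the lower bounds. Section 4 constructs the approximation, and Section 5 treats the related polytopes. The counting argument is in Appendix A.

**Assumptions and Notation.** We assume $n\ge3$, $p_j>0$ and $0\le p_{ij}\le p_j$. We write $[r]=\{1,\dots,r\}$, $a(S)=\sum_{i\in S}a_i$ and $t^+=\max\{t,0\}$. Logarithms are binary. A *formulation* of a polyhedron $P$ is a system of linear equations and inequalities whose solution set has $P$ as an affine image. Its *size* is the number of inequalities, including sign constraints, and the least size is the extension complexity $\operatorname{xc}(P)$. The *nonnegative rank* $\operatorname{rk}_+(M)$ is the least number of nonnegative rank-one matrices that sum to $M$.

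We use the following form of Yannakakis's theorem [18, 7]. If $P$ is a polytope of positive dimension, and $M$ lists the slacks of some valid inequalities at some points of $P$, then

$$
\operatorname{xc}(P)\ge\operatorname{rk}_+(M).\tag{2}
$$

## 2 An Exact Formulation of Quadratic Size

We begin by recalling the description of $\operatorname{conv}(Y_j)$. Given $S\subseteq N^j$ and an ordering $\pi$ of $S$, let $\tau_i$ be the sum of $p_{hj}$ over the elements $h$ that precede $i$. Put $\alpha_i^\pi=\Phi_j(\tau_i)-\Phi_j(\tau_i+p_{ij})$.

**Proposition 1** [1, Proposition 7 and Corollary 1] *The polytope $\operatorname{conv}(Y_j)$ is defined by $w\ge0$, $x\in[0,1]^n$, and the LEP inequalities*

$$
w\le p_jx_j-\sum_{i\in S}\alpha^\pi_i\,(x_i+x_j-1)\qquad\text{for all }S\subseteq N^j\text{ and all orderings }\pi\text{ of }S.\tag{3}
$$

Let $c_\ell=1/(\ell(\ell+1))$ for $\ell\in[n-1]$, let $c_n=0$, and let $d_\ell=c_\ell-c_{\ell+1}\in(0,1)$. The $\ell$th affine function in the definition of $\Phi_j$ agrees with the convex function $p_j^2/(p_j+t)$ at $t=(\ell-1)p_j$ and $t=\ell p_j$. Therefore $\Phi_j$ has slope $-c_\ell$ between these points, and

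$$
\Phi_j(t)=p_j-\sum_{\ell=1}^{n-1}d_\ell\min\{t,\ell p_j\}\in[p_j/n,\ p_j]\qquad\text{for }0\le t\le(n-1)p_j.\tag{4}
$$

The next formulation applies the usual linearization of conditional value-at-risk [15, 13] to each term of (4).

**Proposition 2** *The following system is a formulation of $\operatorname{conv}(Y_j)$ of size at most $2n^2$:*

$$
\begin{aligned}
&0\le w\le p_jx_j-\sum_{\ell=1}^{n-1}d_\ell\Big(\ell p_j\eta_\ell+\sum_{i\in N^j}p_{ij}s_{i\ell}\Big),\\
&s_{i\ell}\ge x_i+x_j-1-\eta_\ell\qquad\forall\, i\in N^j,\ \ell\in[n-1],\\
&s\ge0,\qquad \eta\ge0,\qquad x\in[0,1]^n .
\end{aligned}\tag{5}
$$

**Proof:** Put $z_i=x_i+x_j-1$. By linear programming duality,

$$
\kappa_\ell:=\max\Big\{\sum_i z_iy_i:\ 0\le y_i\le p_{ij},\ \sum_i y_i\le \ell p_j\Big\}
=\min_{\eta_\ell\ge0}\Big\{\ell p_j\eta_\ell+\sum_i p_{ij}(z_i-\eta_\ell)^+\Big\}.
$$

So (5) projects to the bounds together with $w\le p_jx_j-\sum_\ell d_\ell\kappa_\ell$.

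By (4), $\alpha^\pi=\sum_\ell d_\ell y^\ell$, where $y^\ell$ fills the $\ell$th knapsack with the elements of $S$ in the order $\pi$. Thus $\sum_{i\in S}\alpha_i^\pi z_i\le\sum_\ell d_\ell\kappa_\ell$. Equality holds when $S=\{i:z_i>0\}$ is ordered by nonincreasing $z_i$, since this choice solves all the knapsack problems at once. Now apply Proposition 1. The system has $2n^2-n+3\le2n^2$ inequalities. □

## 3 Lower Bounds

### 3.1 Convex Functions of a Weighted Sum

We first state a bound for matrices whose entries are known only up to their order of magnitude. Fix integers $q,r\ge1$, and let

$$
\mathcal T=\big\{(E,i,k):\ i\in E\subseteq[r],\ k\in\{0,\dots,q-1\}\big\},\qquad |\mathcal T|=qr\,2^{r-1}.
$$

For $e=(E,i,k)$ and $e'=(E',i',k')$ in $\mathcal T$, define

$$
E_e(l)=\begin{cases}E\setminus\{i\}&l\le k,\\ E&l>k,\end{cases}
\qquad\qquad h(e,e')=\max\big(E'\,\triangle\,E_e(k')\big),
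$$

where $\triangle$ is symmetric difference and $\max\emptyset=0$.

**Proposition 3** *Let $\theta\ge1$ and $K>(\theta qr)^2$, and let $a_0,\dots,a_r>0$ satisfy $a_i\ge Ka_{i-1}$ for $i\in[r]$. Let $M$ be a nonnegative $\mathcal T\times\mathcal T$ matrix such that, for all $e=(E,i,k)$ and $e'$,*

$$
M(e,e)\ge a_i\qquad\text{and}\qquad M(e,e')\le\theta\,a_{h(e,e')}.
$$

*Then $\operatorname{rk}_+(M)\ge qr/(2\lceil\log r\rceil+1)$. If in addition*

$$
a_1a_i\ge Ka_{i-1}^2\qquad\text{for }i=2,\dots,r,\tag{6}
$$

*then $\operatorname{rk}_+(M)\ge qr/4$.*

**Proof:** The proof is given in Appendix A. □

To apply this bound, let $I$ be a finite set of items with positive weights $a_i$, and let $\varphi$ be convex on $[0,a(I)]$. For an ordering $\pi$ of $I$, let $\tau_i$ be the total weight preceding item $i$, and define

$$
y_i^\pi=\varphi(\tau_i+a_i)-\varphi(\tau_i),\qquad
\sigma(\pi,S)=\varphi(0)+y^\pi(S)-\varphi(a(S))\quad(S\subseteq I).
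$$

Convexity gives $\sigma(\pi,S)\ge0$, with equality when $S$ is an initial segment of $\pi$. Thus $\sigma$ is the transpose of a matrix of slacks for the *base polytope* $P(\varphi,a)=\operatorname{conv}\{y^\pi\}$. By a *chord slope* on an interval we mean a number $(\varphi(t')-\varphi(t))/(t'-t)$ with $t<t'$ in that interval.

**Proposition 4** *Suppose that $I$ contains "light" items $1,\dots,r$ of total weight $\delta$, and sets $H_0\subset H_1\subset\dots\subset H_q$ disjoint from $[r]$. Put $t_k=a(H_k)$. Assume that there are $\Delta\ge\gamma>0$ and $K>(2qr\Delta/\gamma)^2$ such that:*

*(i) any two chord slopes on $[t_0,t_q+\delta]$ differ by at most $\Delta$;*

*(ii) for $0\le k<q$, each chord slope on $[t_{k+1},t_{k+1}+\delta]$ exceeds each chord slope on $[t_k,t_k+\delta]$ by at least $\gamma$;*

*(iii) $a_i\ge Ka_{i-1}$ for $i=2,\dots,r$.*

*Let $0\le\beta(S)\le\Delta a_1/K$ for all $S$. Then the matrix $\sigma(\pi,S)+\beta(S)$ has nonnegative rank at least $qr/(2\lceil\log r\rceil+1)$, and at least $qr/4$ if (6) holds. In particular, these are lower bounds on $\operatorname{xc}(P(\varphi,a))$.*

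**Proof:** For $e=(E,i,k)\in\mathcal T$, let $S_e=H_k\cup E$. Let $\pi_e$ list the following groups in turn, in any order within a group:

$$
H_0,\quad E\setminus\{i\},\quad H_1\setminus H_0,\ \dots,\ H_{k+1}\setminus H_k,\quad \{i\},\quad H_{k+2}\setminus H_{k+1},\ \dots,\ H_q\setminus H_{q-1},\quad [r]\setminus E,
$$

followed by all remaining items. For $0\le l\le q$, the set $H_l\cup E_e(l)$ is an initial segment, so

$$
\sigma\big(\pi_e,\ H_l\cup E_e(l)\big)=0.\tag{7}
$$

Take $l=k$ in (7) and add item $i$ to the set. With $b=a(E\setminus\{i\})$, assumption (ii) gives

$$
\sigma(\pi_e,S_e)=\big[\varphi(t_{k+1}+b+a_i)-\varphi(t_{k+1}+b)\big]-\big[\varphi(t_k+b+a_i)-\varphi(t_k+b)\big]\ge\gamma a_i .
$$

Next let $e'=(E',i',k')$. Take $l=k'$ in (7), and turn $E_e(k')$ into $E'$ one item at a time. Adding or removing a light item $g$ changes $\sigma$ by $a_g$ times a difference of two chord slopes on $[t_0,t_q+\delta]$. By (i),

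$$
\sigma(\pi_e,S_{e'})\le\Delta\, a\big(E'\triangle E_e(k')\big).
$$

Put $a_0=a_1/K$. Since $K\ge2$, we have $a_0+\dots+a_h\le2a_h$ for every $h$. Therefore

$$
M(e,e')=\big(\sigma(\pi_e,S_{e'})+\beta(S_{e'})\big)/\gamma
$$

satisfies the assumptions of Proposition 3 with $\theta=2\Delta/\gamma$. Selecting or repeating rows and columns cannot increase nonnegative rank, which proves the first assertion. The last assertion follows from (2) with $\beta=0$. □

**Example.** For $r=1$ and $\beta=0$, the matrix $M$ is a $q\times q$ triangular matrix with positive diagonal. Thus a single light item already costs $q$ inequalities. Items of equal weight can share this cost through a sorting network. Proposition 4 says that items of widely different weights share very little of it.

### 3.2 The Correlation-Certain Model

Call the data *nested* if $p_{ij}=\min\{p_i,p_j\}$ for all $i,j$. Such data are realized by the events $\{U\le p_i\}$, where $U$ is uniform on $[0,1]$. This is the correlation structure within each block of the test instances in [1, Section 5.2].

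**Definition 1** *For $0\le\epsilon<1$, a polytope $P\subseteq\operatorname{conv}(Y_j)$ is an $\epsilon$-approximation if $((1-\epsilon)w,x)\in P$ for every $(w,x)\in\operatorname{conv}(Y_j)$.*

The only $0$-approximation is $\operatorname{conv}(Y_j)$ itself.

**Proposition 5** *Let $K=n^{10}$ and $2\le j\le n-1$.*

*(a) For the nested data with $p_i=K^{2^i-2^{n+1}}$,*

$$
\operatorname{xc}(\operatorname{conv}(Y_j))\ge\frac{(j-1)(n-j)}4 .
$$

*(b) For the nested data with $p_i=K^{i-n-1}$, let $r\in[j-1]$ and $0\le\epsilon\le K^{-r-1}$. Then every $\epsilon$-approximation $P$ satisfies*

$$
\operatorname{xc}(P)\ge\frac{r(n-j)}{2\lceil\log r\rceil+1}.
$$

**Proof:** In case (a), put $r=j-1$, $\epsilon=0$ and $P=\operatorname{conv}(Y_j)$. In both cases take $I=N^j$ with weights $p_{ij}$, and $\varphi=\Phi_j$.

For $S\subseteq N^j$, the polytope $P$ contains the point at which $x$ is the indicator of $S\cup\{j\}$ and $w=(1-\epsilon)\Phi_j(a(S))$. For an ordering $\pi$ of $N^j$, inequality (3) is valid for $P$ and has $\alpha^\pi=-y^\pi$. Its slack at this point is

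$$
\sigma(\pi,S)+\beta(S),\qquad\text{where }\beta(S)=\epsilon\,\Phi_j(a(S))\in[0,\epsilon p_j].
$$

By (2), it suffices to verify the assumptions of Proposition 4.

Put $q=n-j$ and $H_k=\{j+1,\dots,j+k\}$. These columns all have weight $p_j$, so $t_k=kp_j$. The light items are the columns $j-r,\dots,j-1$, renumbered $1,\dots,r$. Consecutive probabilities have ratio at least $K$. Hence (iii) holds and $\delta\le2p_{j-1}\le p_j$.

It follows that $\Phi_j$ has constant slope $-c_{k+1}$ on $[t_k,t_k+\delta]$. Since $q\le n-2$, for $k<q$ we have

$$
c_{k+1}-c_{k+2}=\frac{2}{(k+1)(k+2)(k+3)}\ge\frac2{n^3}.
$$

So (i) and (ii) hold with $\Delta=1$ and $\gamma=2/n^3$. As $qr\le n^2/4$, we get $(2qr\Delta/\gamma)^2\le n^{10}/16<K$.

In case (a), $\beta=0$ and $a_1a_i/a_{i-1}^2=K^2$, so (6) holds. In case (b), $a_1=K^{-r}p_j$, so $\beta(S)\le\Delta a_1/K$. □

**Corollary 1** *The maximum of $\operatorname{xc}(\operatorname{conv}(Y_j))$ over all probability distributions on $n$ columns is $\Theta(n^2)$. For the data in Proposition 5(a),*

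$$
\frac14\binom n3\ \le\ \sum_{j\in N}\operatorname{xc}(\operatorname{conv}(Y_j))\ \le\ 2n^3 .
$$

*For the $O(n\log n)$-bit data in Proposition 5(b) and $j=\lceil n/2\rceil$, an exact formulation has size $\Omega(n^2/\log n)$. For the same data and $0<\epsilon\le n^{-20}$, a formulation of an $\epsilon$-approximation has size $\Omega(\min\{n^2/\log n,\ n\log(1/\epsilon)/\log^2n\})$.*

**Proof:** The first two statements follow from Propositions 2 and 5(a) and the identity $\sum_j(j-1)(n-j)=\binom n3$. For the others, apply Proposition 5(b) with $r=j-1$ and with $r=\min\{j-1,\lfloor\log(1/\epsilon)/\log K\rfloor-1\}$, respectively. □

**Remark.** The quadratic bound also holds for some independent columns, where $p_{ij}=p_ip_j$. Write $n-1=2q+r$. Give $2q$ columns of $N^j$ probability $1/2$, and let $H_k$ consist of $2k$ of them. Give the other $r$ columns the probabilities $K^{2^i-2^{r+1}}$. The same proof yields the bound $qr/4$.

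**Remark.** The cubic bound concerns separate formulations of the $n$ hulls. We do not exclude a smaller system that shares auxiliary variables among them. We also do not determine the exact size when all probabilities have comparable magnitude.

## 4 A Nearly Linear Conservative Approximation

The quadratic part of (5) serves to evaluate the double sum $\sum_{i,\ell}p_{ij}d_\ell(z_i-\eta_\ell)^+$. We show that such a sum has a small formulation when its weights equal one, and then expand the weights in binary. We start from Goemans's relaxation of a sorting network.

**Lemma 1** [8] *There is a polyhedral cone $R_m\subseteq\mathbb R^m\times\mathbb R^m$, given by a homogeneous formulation of size $O(m\log m)$, with the following properties. If $u'$ is the nonincreasing rearrangement of $u$, then $(u,u')\in R_m$. If $(u,u')\in R_m$, then $u'$ is nonincreasing and $u$ is a convex combination of permutations of $u'$.*

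**Proof:** Take a sorting network with $O(m\log m)$ comparators [2], input $u$ and output $u'$. For a comparator with inputs $\xi_1,\xi_2$, larger output $\xi_1'$ and smaller output $\xi_2'$, impose

$$
\xi_1'+\xi_2'=\xi_1+\xi_2,\qquad \xi_1'\ge\xi_1,\qquad \xi_1'\ge\xi_2 .
$$

Also require $u'$ to be nonincreasing. Running the network gives a feasible solution. In any feasible solution, $(\xi_1,\xi_2)$ lies on the segment between $(\xi_1',\xi_2')$ and $(\xi_2',\xi_1')$. The last property follows by induction over the comparators. □

**Lemma 2** *For $u\in\mathbb R^m$ and $v\in\mathbb R^{m'}$, let $\Lambda(u,v)=\sum_{i,\ell}\max\{u_i,v_\ell\}$. For a vector $z$ of any length $d$, let $\lambda(z)=\sum_{k=1}^d(d-k)z_k$. Then*

$$
\Lambda(u,v)=\min\big\{\lambda(z)-\lambda(u')-\lambda(v'):\ (u,u')\in R_m,\ (v,v')\in R_{m'},\ ((u',v'),z)\in R_{m+m'}\big\}.
$$

**Proof:** The function $\Gamma(z)=\sum_{k<l}\max\{z_k,z_l\}$ is convex and symmetric, and it equals $\lambda(z)$ when $z$ is nonincreasing. Moreover, $\Lambda(u,v)=\Gamma(u,v)-\Gamma(u)-\Gamma(v)$. By Lemma 1, every feasible solution satisfies

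$$
\lambda(z)-\lambda(u')-\lambda(v')=\Gamma(z)-\Gamma(u')-\Gamma(v')\ \ge\ \Lambda(u',v')\ \ge\ \Lambda(u,v).
$$

The last step uses that $\Lambda$ is convex and is symmetric in each of its two arguments. Equality holds throughout for the sorted vectors. □

**Proposition 6** *For all data, all $j\in N$ and all $\epsilon\in(0,1)$, there is an $\epsilon$-approximation of $\operatorname{conv}(Y_j)$ with a formulation of size $O(n\log n\,\log^2(n/\epsilon))$.*

**Proof:** Put $b_i=p_{ij}/p_j\in[0,1]$ and $z_i=x_i+x_j-1$. By Proposition 2, $\operatorname{conv}(Y_j)$ is given by $x\in[0,1]^n$ and $0\le w\le W(x)$, where

$$
W(x)=p_jx_j-p_j\min_{\eta\ge0}\Big\{\sum_\ell \ell d_\ell\eta_\ell+\sum_{i,\ell}b_id_\ell(z_i-\eta_\ell)^+\Big\}.
$$

By (4), $(p_jx_j/n,\,x)\in Y_j$ for binary $x$. Hence $W(x)\ge p_jx_j/n$ on the whole cube.

Let $B=\lceil\log(2n^3/\epsilon)\rceil$. In the double sum only, round every $b_i$ and $d_\ell$ up to a multiple of $2^{-B}$, and call the resulting function $\overline W$. Each product $b_id_\ell$ increases by at most $2^{1-B}$, and $(z_i-\eta_\ell)^+\le x_j$. Therefore

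$$
0\le W(x)-\overline W(x)\le2^{1-B}n^2p_jx_j\le\epsilon W(x).
$$

So $\{(w,x):x\in[0,1]^n,\ 0\le w\le\overline W(x)\}$ is an $\epsilon$-approximation.

Let $I_g$ and $J_g$ be the sets of indices $i$ and $\ell$, respectively, whose rounded values have binary digit one in position $2^{-g}$. The rounded double sum is

$$
\sum_{g,g'=0}^B2^{-g-g'}\Big(\Lambda(z_{I_g},\eta_{J_{g'}})-|I_g|\sum_{\ell\in J_{g'}}\eta_\ell\Big).
$$

Each of the $(B+1)^2$ terms $\Lambda$ has a positive coefficient. It can therefore be replaced by the linear program of Lemma 2, which has size $O(n\log n)$. □

Applying Proposition 6 for every $j$ gives a conservative mixed-integer formulation of the covering constraint, of size $O(n^2\log n\,\log^2(n/\epsilon))$. Its relaxation satisfies every LEP inequality. For each selection of columns, it certifies at least $1-\epsilon$ times the coverage certified by the model of [1].

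## 5 Scheduling and Stochastic Dominance

Given $n$ jobs with processing times $a_i>0$, let $C(a)$ be the convex hull of the completion time vectors of all single-machine schedules without idle time [14]. Recall Wolsey's bound $\operatorname{xc}(C(a))\le n(n-1)$.

**Proposition 7**

*(a) There are integer processing times with $\operatorname{xc}(C(a))\ge\lfloor n^2/4\rfloor/4$.*

*(b) There are integer processing times of $O(n\log n)$ bits with $\operatorname{xc}(C(a))=\Omega(n^2/\log n)$.*

*(c) If the processing times are integers less than $2^B$, then $\operatorname{xc}(C(a))=O(B^2n\log n)$.*

**Proof:** Let $\varphi(t)=t^2/2$. If job $i$ completes at time $C_i$ under $\pi$, then $y_i^\pi=a_iC_i-a_i^2/2$. So $C(a)$ is affinely isomorphic to $P(\varphi,a)$.

For (a) and (b), put $K=n^{10}$, $r=\lfloor n/2\rfloor$ and $q=n-r$. Take $q$ unit jobs, and let $H_k$ consist of the first $k$ of them. Give the light jobs the times $K^{2^i-2^{r+1}}$ in (a) and $K^{i-r-1}$ in (b). Then $\delta\le1/2$. The slope of a chord of $\varphi$ is the midpoint of its interval, so Proposition 4 applies with $\Delta=n$ and $\gamma=1/2$. Scaling the times to integers does not change the extension complexity.

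For (c), a linear function $\sum_ix_iy_i^\pi$ is maximized by ordering the jobs by nondecreasing $x_i$. The support function of $P(\varphi,a)$ is therefore

$$
\frac12\sum_{i,l=1}^na_ia_l\max\{x_i,x_l\}.
$$

After binary expansion of the $a_i$, this is a positive combination of at most $B^2$ functions $\Lambda$. By Lemma 2, it is the value of a linear program with $O(B^2n\log n)$ inequalities and a right-hand side linear in $x$. By duality, $P(\varphi,a)$ is a linear image of the dual feasible region. That region has one sign constraint for each primal inequality, and its other constraints are equations. □

Part (c) shows that a large bit length cannot be avoided in (a) and (b).

Finally, consider a random variable that takes the value $z_i$ in scenario $i\in[n]$, where the scenario probabilities are fixed. It *dominates* a benchmark $\xi$ in second order if $\mathbb E(\eta-z)^+\le\mathbb E(\eta-\xi)^+$ for all real $\eta$. If $\xi$ has $q+1$ outcomes, the set of dominating vectors $z$ has formulations of size $O(qn)$ [5, 12].

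**Proposition 8** *Let $1\le q\le n-2$, and let $\xi$ be uniform on $\{0,\dots,q\}$. There are positive rational scenario probabilities for which every formulation of the set of dominating vectors has size at least $q(n-q-1)/4$.*

**Proof:** Put $r=n-q-1$ and $K=n^{10}$. Take $q$ unit weights, $r$ light weights $K^{2^i-2^{r+1}}$ with sum $\delta$, and one weight $1-\delta$. Scenario $i$ has probability $a_i/(q+1)$. Let $\varphi(t)=\int_0^t\lfloor s\rfloor\,ds$, and let $H_k$ consist of the first $k$ unit weights. Proposition 4 applies with $\Delta=q$ and $\gamma=1$, and gives $\operatorname{rk}_+(\sigma)\ge qr/4$.

Let $D$ be the set of dominating vectors that have the same mean as $\xi$. Adding this equation to a formulation does not change its size. For $z\in D$, $S\subseteq[n]$ and $\eta=\lfloor a(S)\rfloor$,

$$
\sum_{i\in S}a_i(\eta-z_i)\le\sum_{i=1}^na_i(\eta-z_i)^+\le\sum_{k=0}^q(\eta-k)^+=\eta\,a(S)-\varphi(a(S)).
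$$

Thus $\sum_{i\in S}a_iz_i\ge\varphi(a(S))$ is valid for $D$. In particular $z\ge0$, so $D$ is a polytope.

The vector $(y_i^\pi/a_i)_i$ lists the averages of $\lfloor s\rfloor$ over a partition of $[0,q+1]$ into intervals of lengths $a_i$. It belongs to $D$ by Jensen's inequality, and its slack in the inequality for $S$ is $\sigma(\pi,S)$. The claim follows from (2). □

## Appendix A

Here we prove Proposition 3. As in the short proof of Kaibel and Weltge [9] for the correlation polytope, we bound the number of distinguished entries that one rank-one term can serve. The starting point is a quantitative version of the fooling set argument.

Write $M=\sum_{\rho=1}^Ru_\rho v_\rho^{\top}$ with nonnegative vectors and $R=\operatorname{rk}_+(M)$. We may assume $R\le qr$. Assign each $e\in\mathcal T$ to an index $\rho$ with $u_\rho(e)v_\rho(e)\ge M(e,e)/R$. Let $\mathcal C$ be the set of triples assigned to one fixed $\rho$. Since $|\mathcal T|=qr\,2^{r-1}$, it suffices to prove that

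$$
|\mathcal C|\le(2\lceil\log r\rceil+1)\,2^{r-1},\qquad\text{and that}\qquad |\mathcal C|\le2^{r+1}\ \text{ under (6)}.\tag{8}
$$

For $e=(E,i,k)$ and $e'=(E',i',k')$ in $\mathcal C$,

$$
M(e,e')M(e',e)\ \ge\ u_\rho(e)v_\rho(e')\,u_\rho(e')v_\rho(e)\ \ge\ a_ia_{i'}/R^2 .
$$

As $K>(\theta R)^2$, it follows that $K\,a_{h(e,e')}\,a_{h(e',e)}>a_ia_{i'}$. This yields two rules for every ordered pair $e,e'$ in $\mathcal C$.

- **(R1)** It is impossible that one of $h(e,e')$ and $h(e',e)$ is at most $i$ while the other is less than $i'$. Indeed, $Ka_ia_{i'-1}\le a_ia_{i'}$.
- **(R2)** If (6) holds and $i\ge2$, it is impossible that both are less than $i$. Indeed, $Ka_{i-1}^2\le a_1a_i\le a_ia_{i'}$.

Arrange the subsets of $[r]$ as the leaves of a complete binary tree that branches on the elements $r,r-1,\dots,1$ in this order. An internal node is a pair $(i,T)$ with $T\subseteq\{i+1,\dots,r\}$, and we call $i$ its *level*. The leaves below it are the sets $E$ with $E\setminus[i]=T$. Those containing $i$ lie below its *1-child*, and the others lie below its *0-child*.

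A triple $(E,i,k)$ *sits at* the node $(i,E\setminus[i])$. A node is *active* if some triple of $\mathcal C$ sits at it. A family of leaves is *free* if no two of its members have an active lowest common ancestor.

**Claim 1** *All triples of $\mathcal C$ that sit at the same node have the same third component.*

**Proof:** Suppose that $e=(E,i,k)$ and $e'=(E',i,k')$ sit at one node and $k<k'$. Then $E_e(k')=E$, which agrees with $E'$ on $\{i,\dots,r\}$. So $h(e,e')<i$. Also $h(e',e)\le i$. This contradicts (R1). □

In particular, a triple of $\mathcal C$ is determined by its first two components.

**Claim 2** *For each active node $\nu$, the sets $E$ of the triples $(E,i,k)\in\mathcal C$ sitting at $\nu$ form a free family below the 1-child of $\nu$.*

**Proof:** By Claim 1, these triples share $i$ and $k$. Suppose that two of the sets have an active lowest common ancestor $\nu'$, necessarily of level $i'<i$. Let $e'=(E',i',k')\in\mathcal C$ sit at $\nu'$.

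The leaf $E_{e'}(k)$ lies below $\nu'$. One of our two sets, say $E$, lies below the same child of $\nu'$. For $e=(E,i,k)$ this gives $h(e',e)<i'$. Since $E$ and $E'$ agree on all elements greater than $i'$, we also have $h(e,e')\le i$. This contradicts (R1). □

**Claim 3** $|\mathcal C|\le(2\lceil\log r\rceil+1)\,2^{r-1}$.

**Proof:** For a leaf $E$ below a node $\mu$, let $A_\mu(E)$ be the number of active nodes on the path from $\mu$ to $E$, including $\mu$. Every free family $\mathcal F$ below $\mu$ satisfies

$$
\sum_{E\in\mathcal F}2^{A_\mu(E)}\le\text{the number of leaves below }\mu.\tag{9}
$$

This is immediate when $\mu$ is a leaf, and follows in general by induction. At an inactive node, add the inequalities for the two children. At an active node, $\mathcal F$ lies below a single child, and passing to the parent doubles both sides.

Put $s=\lceil\log r\rceil$. Call $(E,i,k)\in\mathcal C$ *deep* if the path from the root to $E$ has at least $s$ active nodes of level less than $i$. For each $E$, at most $s$ triples with first component $E$ are not deep.

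By Claim 2 and (9), applied to the 1-child, at most $2^{i-1-s}$ deep triples sit at a given node of level $i$. There are $2^{r-i}$ such nodes. Consequently

$$
|\mathcal C|\le s\,2^r+r\,2^{r-1-s}\le(2s+1)\,2^{r-1}.\qquad\square
$$

From now on assume (6). Call $(E,i,k)\in\mathcal C$ *secondary* if $\mathcal C$ contains a triple $(E,i'',k'')$ with $i''>i$. For each $E$, at most one triple with first component $E$ is not secondary.

**Claim 4** *For each active node $\nu$, the sets $E\setminus\{i\}$ of the secondary triples $(E,i,k)$ sitting at $\nu$ form a free family below the 0-child of $\nu$.*

**Proof:** Suppose that two of these sets have an active lowest common ancestor, of level $i'<i$, and let $e'=(E',i',k')\in\mathcal C$ sit there. One of the two sets contains $i'$. Let $e=(E,i,k)$ be its triple. Then $E\setminus\{i\}$ and $E'$ agree on $\{i',\dots,r\}$. There are two cases.

*Case 1: $k'\le k$.* Here $E_e(k')=E\setminus\{i\}$, so $h(e,e')<i'$. Also $h(e',e)=i$. This contradicts (R1).

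*Case 2: $k'>k$.* Since $e$ is secondary, there is $e''=(E,i'',k'')\in\mathcal C$ with $i''>i$. If $k''>k$, then $h(e,e'')=0<i$ and $h(e'',e)\le i''$, contrary to (R1). Hence $k''\le k<k'$, and so $E_{e''}(k')=E$. It follows that

$$
h(e'',e')=\max(E'\triangle E)=i\qquad\text{and}\qquad h(e',e'')=\max\big(E\triangle E_{e'}(k'')\big)=i .
$$

Both numbers are less than $i''$, which contradicts (R2). □

**Claim 5** $|\mathcal C|\le2^{r+1}$.

**Proof:** Let $f(\nu)$ be the largest size of a free family below $\nu$, so that $f=1$ at the leaves. If $\nu$ has children $\nu_0$ and $\nu_1$, then

$$
f(\nu)=\begin{cases}\max\{f(\nu_0),f(\nu_1)\}&\text{if }\nu\text{ is active},\\ f(\nu_0)+f(\nu_1)&\text{otherwise.}\end{cases}
$$

By Claims 2 and 4, the number of secondary triples sitting at an active node $\nu$ is at most

$$
\min\{f(\nu_0),f(\nu_1)\}=f(\nu_0)+f(\nu_1)-f(\nu).
$$

The right-hand side vanishes at inactive nodes, and its sum over all internal nodes telescopes to $2^r-f(\text{root})$. So there are fewer than $2^r$ secondary triples. There are at most $2^r$ others. □

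Claims 3 and 5 establish (8), which completes the proof of Proposition 3. □
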